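# Learning the Base Kernels: Sparse Coding Across Tasks at Nearly the Oracle Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

When $p$ base kernels are given, $O(\epsilon^{-2}\log p)$ examples suffice to predict within $\epsilon$ of their best convex combination. This paper studies the case where the base kernels are unknown and must be inferred from other tasks whose samples are equally small. The problem contains sparse coding for transfer learning, for which logarithmic guarantees were known only for the global minimizer of a non-convex objective. For any fixed $\kappa>0$, we give an algorithm that uses $O(\epsilon^{-2-\kappa}\log(p/\epsilon))$ examples per task and runs in time polynomial in $p$, $1/\epsilon$ and the dimension. A learner that is told the base kernels still needs $\Omega(\epsilon^{-2}\log p)$ examples. The guarantee is agnostic. It holds for any distribution over tasks and any convex loss whose gradients have bounded second moments, with no incoherence or separation condition. The algorithm builds on the closed form of $L_2$-regularized kernel learning, in which the base kernels appear only through a tensor that can be learned by convex optimization.

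## 1 Introduction

Algorithms for learning kernels select a combination of $p$ base kernels together with a predictor (Lanckriet et al., 2004). For convex combinations the statistical price is small: with $m$ examples, the estimation error is of order $\sqrt{\log p/m}$ (Cortes et al., 2010). The base kernels, however, must still be supplied. When many related tasks are available (Baxter, 2000), one can hope to learn them too, and to let each task select its own combination.

For base kernels of rank one, this is sparse coding for transfer learning, where each predictor is an $L_1$-bounded combination of the atoms of an unknown dictionary. Maurer et al. (2013) proved that, given enough tasks, the dependence $\sqrt{\log p/m}$ is preserved. Their bound applies to a global minimizer of a non-convex problem, and it leaves open whether an efficient algorithm can achieve a comparable guarantee.

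Efficient methods are known in several neighboring cases. Convex multi-task methods learn one kernel shared by all tasks (Argyriou et al., 2008; Bullins et al., 2019), which here gives a bound of order $\sqrt{p/m}$. Hazan and Ma (2016) and Bhaskara and Tai (2019) give agnostic algorithms for dictionary learning when the vectors to be encoded are fully observed. A task with few examples reveals much less than that.

Much recent work concerns mixtures, where each task is exactly one of $p$ linear regressions. Kong et al. (2020a) use about $\sqrt p$ examples per task. This can be lowered to any fixed power of $p$ in polynomial time, or to polylogarithmic size in quasi-polynomial time (Kong et al., 2020b; Diakonikolas et al., 2025). Implicit moment computations have since led to polynomial-time algorithms for several well-specified mixture models (Liu & Li, 2022; Diakonikolas & Kane, 2024; Tuan & Hiep, 2026; arXiv:2612.50967). Such results do not answer the question for sparse coding, even apart from their modeling assumptions. Discretizing the combinations of $p$ atoms to accuracy $\epsilon$ can produce $p^{\Omega(1/\epsilon^2)}$ mixture components.

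This paper answers the question positively, up to an arbitrarily small loss in the exponent of $\epsilon$. For any $\kappa\in(0,1]$, our algorithm uses

$$m=O\Big(\frac{1}{\kappa\,\epsilon^{2+\kappa}}\log\frac{p}{\epsilon\delta}\Big)$$

examples per task, whatever the dimension $d$. Its running time and number of training tasks are $\mathrm{poly}(d,1/\epsilon)\,(p/\delta)^{O(1/\kappa)}$. With probability $1-\delta$, its risk on a new task is within $\epsilon$ of that of the best combination of the unknown base kernels. The algorithm is improper: it does not recover these kernels, which need not be identifiable.

Our starting point is the solution of the $L_2$-regularized problem given by Cortes et al. (2009). We use it to replace the base kernels with a single tensor, and we relax the set of such tensors to a convex set defined by a few matrix inequalities. The main observation is that these inequalities are enough to turn the tensor into a dictionary of matrices, over which a task can be learned at the logarithmic rate.

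Several ingredients are borrowed. Improper dictionary learning by a tensor relaxation is due to Hazan and Ma (2016). The compression of tensor powers one factor at a time is due to Liu and Li (2022), and an agnostic version for quantum states appears in Bakshi et al. (2025). Running one online algorithm inside another is a standard design in meta-learning (Denevi et al., 2019).

Section 2 defines the problem and Section 3 describes the relaxation. Section 4 gives the algorithm and its guarantee, with the more technical proofs deferred to the appendix. Section 5 derives the rates and a lower bound.

## 2 Learning Problem

A *task* is a distribution $P$ over examples $\zeta$. Tasks are drawn independently from an arbitrary unknown distribution $\mathcal D$, and the learner sees $m$ independent examples of each. After seeing the training tasks, it receives a sample of a new task $P\sim\mathcal D$ and returns a vector $\hat w\in\mathbb R^d$.

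The loss $\ell(w,\zeta)$ is convex in $w$, and the risk $L_P(w)=\mathbb E_{\zeta\sim P}[\ell(w,\zeta)]$ is finite. The learner can evaluate a subgradient $\nabla\ell(w,\zeta)$. Our only distributional assumption is that, for every task,

$$\mathbb E_{\zeta\sim P}\big[\nabla\ell(w,\zeta)\nabla\ell(w,\zeta)^\top\big]\preceq I\qquad\text{whenever }\|w\|\le R,\tag{1}$$

where $R\ge2$ is a parameter of the algorithm. If $\zeta=(x,y)$ and the loss is a 1-Lipschitz function of $w^\top x$, then (1) holds for all $R$ as soon as $\mathbb E_P[xx^\top]\preceq I$. This covers the hinge, logistic and absolute losses. The distribution of $x$ may be heavy-tailed and may vary with the task.

A *base kernel* is a function $(x,x')\mapsto x^\top Kx'$, where $K$ is positive semidefinite with trace one. Base kernels $K_1,\dots,K_p$ define the usual hypothesis set

$$\mathcal W=\Big\{K_\mu^{1/2}b:\ \|b\|\le1,\ \mu\ge0,\ \sum_k\mu_k=1\Big\},\qquad K_\mu=\sum_{k=1}^p\mu_kK_k.$$

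When $K_k=a_ka_k^\top$, this is the sparse coding class $\{\sum_kc_ka_k:\|c\|_1\le1\}$. By the Cauchy-Schwarz inequality,

$$|g^\top w|\le\max_k\,(g^\top K_kg)^{1/2}\qquad\text{for all }g\in\mathbb R^d,\ w\in\mathcal W.\tag{2}$$

The base kernels may depend on $\mathcal D$ and are not revealed to the learner. The goal is to achieve $L_P(\hat w)\le\min_{w\in\mathcal W}L_P(w)+\epsilon$, where the minimizer depends on the task.

For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\langle\cdot,\cdot\rangle$ the Frobenius product. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$. The partial trace of an operator $X$ on $V\otimes\mathbb R^d$ is $\mathrm{Tr}_2X=\sum_i(I\otimes e_i)^\top X(I\otimes e_i)$. We fix $\epsilon\in(0,1]$ and an integer $q\ge1$, and set $\eta=\epsilon/(5R)$.

## 3 Form of the Solution

In the dual of the kernel learning problem, the weights $\mu$ maximize $\mu^\top v$. Here $v_k=g^\top K_kg$, and $g$ is the combination of the inputs given by the dual variables. Under an $L_1$ constraint, the solution selects the largest $v_k$, which requires knowing the individual kernels.

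Cortes et al. (2009) showed that over an $L_2$ ball of center $\mu_0$ and radius $\Lambda$ the solution is $\mu=\mu_0+\Lambda v/\|v\|$. For $\mu_0=0$, the learned kernel is therefore proportional to

$$\sum_kv_kK_k=(g\otimes I)^\top\Big(\sum_kK_k\otimes K_k\Big)(g\otimes I).$$

The base kernels enter only through one tensor, and they enter linearly through it. The same holds under an $L_{1+1/q}$ constraint (see Kloft et al., 2011), for which $\mu_k\propto v_k^q$. In that case the learned kernel, normalized to trace one, satisfies $g^\top K_\mu g\le\eta^2$ exactly when $\sum_kv_k^q(v_k-\eta^2)\le0$. We will learn a test of this form directly.

Let $T=(\mathbb R^d)^{\otimes q}$. For a subspace $V\subseteq T$, let $\mathcal C(V)$ be the set of pairs $Z=(X,H)$ of symmetric operators, on $V\otimes\mathbb R^d$ and on $V$ respectively, such that

$$0\preceq X\preceq H\otimes I,\qquad \mathrm{Tr}_2X\preceq H,\qquad \mathrm{Tr}\,H\le1.\tag{3}$$

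The inequality $X\preceq H\otimes I$ is a form of the reduction criterion of quantum information theory (Horodecki & Horodecki, 1999). Operators are extended by zero, so that $\mathcal C(V)\subseteq\mathcal C(T)$.

We equip pairs with the sum of the two Frobenius products. Both $X$ and $H$ are positive semidefinite with trace at most one, so $\mathcal C(V)$ is a compact convex set of diameter at most 2. Each pair defines a polynomial

$$F_Z(h)=(h^{\otimes(q+1)})^\top X\,h^{\otimes(q+1)}-\eta^2\,(h^{\otimes q})^\top H\,h^{\otimes q},$$

which is linear in $Z$ and at most 1 on the unit ball. A base kernel $K$ satisfies $K\preceq I$. Thus $Z_K=(K^{\otimes(q+1)},K^{\otimes q})$ belongs to $\mathcal C(T)$, and its polynomial is

$$F_K(h)=(h^\top Kh)^q\,(h^\top Kh-\eta^2).\tag{4}$$

An element of $\mathcal C(V)$ need not come from any list of base kernels. The next theorem shows that it can still be used as a dictionary, provided that the coordinates of the atoms are allowed to be matrices.

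**Theorem 1.** *Let $Z=(X,H)\in\mathcal C(V)$ and $D\ge\max(1,\dim V)$. One can compute symmetric matrices $A_1,\dots,A_d$ of order at most $2D/\eta^2$ such that, writing $A(g)=\sum_ig_iA_i$:*

*(a) $\sum_iA_i^2\preceq I$;*

*(b) the spectrum of $A(g)$, with multiplicities, is symmetric about zero for every $g$;*

*(c) $(\psi\otimes g)^\top X(\psi\otimes g)\le(\|A(g)\|+\eta)^2\,\psi^\top H\psi$ for all $\psi\in T$ and $\|g\|\le1$.*

*Proof.* Let $Q=(H^{-1/2}\otimes I)X(H^{-1/2}\otimes I)$, where $H^{-1/2}$ is the pseudo-inverse of $H^{1/2}$ on $V$. By (3), $X$ vanishes on $\ker H\otimes\mathbb R^d$, so $X=(H^{1/2}\otimes I)Q(H^{1/2}\otimes I)$. Also by (3), $0\preceq Q\preceq I$ and $\mathrm{Tr}_2Q\preceq I$. In particular $\mathrm{Tr}\,Q\le D$, and at most $D/\eta^2$ eigenvalues of $Q$ exceed $\eta^2$.

Let the rows of $U$ be the corresponding orthonormal eigenvectors, each multiplied by the square root of its eigenvalue. Then

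$$U^\top U\preceq Q\preceq U^\top U+\eta^2I,\qquad UU^\top\preceq I.$$

Define

$$B_i=U(I\otimes e_i),\qquad A_i=\begin{pmatrix}0&B_i\\B_i^\top&0\end{pmatrix}.$$

If $U$ has no rows, take each $A_i$ to be the zero matrix of order one. We have $\sum_iB_iB_i^\top=UU^\top\preceq I$ and $\sum_iB_i^\top B_i=\mathrm{Tr}_2(U^\top U)\preceq I$, which proves (a).

The non-zero eigenvalues of $A(g)$ are the non-zero singular values of $U(I\otimes g)$ and their negatives, which proves (b). For (c), let $\psi'=H^{1/2}\psi$. Then

$$(\psi\otimes g)^\top X(\psi\otimes g)=(\psi'\otimes g)^\top Q(\psi'\otimes g)\le\|U(I\otimes g)\psi'\|^2+\eta^2\|\psi'\|^2\le(\|A(g)\|^2+\eta^2)\,\psi^\top H\psi.\qquad\square$$

An ordinary dictionary corresponds to a diagonal matrix $A(g)$ with entries $\pm a_k^\top g$. Property (a) then says that the atoms have norm at most one.

## 4 Regret Analysis

The algorithm has two levels. The inner level learns one task using the current pair $Z$. It ends with a normalized gradient $h$ that satisfies $F_Z(h)\le0$ with high probability. The outer level updates $Z$ across tasks so as to maximize $F_Z(h)$. If its regret is small, then $F_K(h)$ is small on average for every base kernel $K$, and we will see that no set of $p$ base kernels could then have improved the predictor by more than $\epsilon$.

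We use the following parameters:

$$\sigma=\eta^{2q+2},\qquad S=\lceil256/\sigma^2\rceil,\qquad r=\lceil32q^2/\sigma^2\rceil,\qquad D=Sr,$$

$$N=(2Ddr)^2,\qquad n=\Big\lceil\frac1{\eta^2}\log\frac{16D}{\eta^2\sigma}\Big\rceil,\qquad m=n+2q+2.$$

### 4.1 Bound on the excess risk of one task

The inner level is the matrix exponentiated gradient algorithm (Tsuda et al., 2005), with a spectral truncation in the manner of Minsker (2018) to handle heavy tails. The function $\mathrm{clip}(x)=\max(-1,\min(1,x))$ acts on a symmetric matrix through its eigenvalues.

---
**Algorithm 1** Learning one task

**Input:** matrices $A_1,\dots,A_d$ and examples $\zeta_1,\dots,\zeta_n$.

1. Set $Y_0=0$.
2. For $t=1,\dots,n$:
   - $\rho_t=\exp(Y_{t-1})/\mathrm{Tr}\exp(Y_{t-1})$ and $u_t=(\langle\rho_t,A_i\rangle)_{i=1}^d$;
   - $w_t=-Ru_t$ and $z_t=\nabla\ell(w_t,\zeta_t)$;
   - $Y_t=Y_{t-1}+\mathrm{clip}(\eta A(z_t))$.
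3. Return $\hat w=\frac1n\sum_tw_t$ and $\lambda=\lambda_{\max}(Y_n)/(n\eta)+3\eta$.

---

Let $g_t=\mathbb E_{\zeta\sim P}[\nabla\ell(w_t,\zeta)]$, which is a subgradient of $L_P$ at $w_t$. The average gradient and the *normalized gradient* of the run are

$$\bar g=\frac1n\sum_{t=1}^ng_t,\qquad h=\frac{\eta}{\lambda}\,\bar g.$$

**Proposition 1.** *Let $Z\in\mathcal C(V)$ with $\dim V\le D$, and run Algorithm 1 on any task $P$ with the matrices of Theorem 1. Then $\|w_t\|\le R$, $\lambda\ge3\eta$ and $\|h\|\le1$. With probability at least $1-\sigma/4$, we have both $F_Z(h)\le0$ and*

$$L_P(\hat w)-L_P(w)\le\epsilon-R\lambda-\bar g^\top w\qquad\text{for all }w\in\mathbb R^d.\tag{5}$$

The proof is in Appendix A. In view of (2) and (5), it remains to ensure that $\bar g^\top K_k\bar g\le R^2\lambda^2$ for all $k$, or equivalently that $h^\top K_kh\le R^2\eta^2$.

### 4.2 Bound on the compression error

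The outer level cannot observe $h$, and it cannot work in $T$, whose dimension is $d^q$. We address these two obstacles in turn.

Each training task has $2q+2$ examples that Algorithm 1 has not used. For each such example $\zeta$, draw an independent uniform index $t\in\{1,\dots,n\}$ and form the vector $(\eta/\lambda)\nabla\ell(w_t,\zeta)$. Denote these vectors by $\xi_1,\dots,\xi_{q+1},\xi'_1,\dots,\xi'_{q+1}$. Conditionally on the task and its first $n$ examples, they are independent, with mean $h$ and a common second moment matrix $\Sigma\preceq I$.

The outer level proceeds in rounds $s=1,\dots,S$, each with fixed matrices $A^{(s)}$. A *batch* consists of $N$ fresh tasks, each processed by Algorithm 1 with $A^{(s)}$. We write $\mathbb E_s$ for the expectation over one further such run, with the training data held fixed.

Let $j\le q+1$, and let $\Pi$ be an orthogonal projection in $(\mathbb R^d)^{\otimes j}$ of rank at most $Dd$. Define

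$$M(\Pi)=\mathbb E_s\big[(\Pi h^{\otimes j})(\Pi h^{\otimes j})^\top\big].$$

This operator is positive semidefinite with trace at most one. Let $\hat M(\Pi)$ be the average over a batch of the symmetric part of $bb'^\top$, where $b=\Pi(\xi_1\otimes\dots\otimes\xi_j)$ and $b'=\Pi(\xi'_1\otimes\dots\otimes\xi'_j)$.

Conditionally on the run, $b$ and $b'$ are independent with mean $\Pi h^{\otimes j}$, and $\mathbb E\|b\|^2=\mathrm{Tr}(\Pi\Sigma^{\otimes j})\le Dd$. Thus, if $\Pi$ is chosen before the batch is drawn,

$$\mathbb E\,\hat M(\Pi)=M(\Pi),\qquad\mathbb E\,\|\hat M(\Pi)-M(\Pi)\|_F^2\le\frac{(Dd)^2}{N}=\frac1{4r^2},\tag{6}$$

where the expectations are over the batch.

To avoid working in $T$, we maintain subspaces $V_0=\mathbb R$ and $V_j\subseteq V_{j-1}\otimes\mathbb R^d$ for $1\le j\le q$. We write $\Pi_j$ for the orthogonal projection onto the current $V_j$.

---
**Algorithm 2** Learning across tasks

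1. Set $V_1=\dots=V_q=\{0\}$ and $Z_1=(0,0)$.
2. For $s=1,\dots,S$:
   - Compute $A^{(s)}$ from $Z_s$ by Theorem 1.
   - For $j=1,\dots,q$ in turn, draw a batch and add to $V_j$ the $r$ leading eigenvectors of $\hat M(\Pi_{j-1}\otimes I)$, viewed as an operator on $V_{j-1}\otimes\mathbb R^d$. If there are fewer than $r$ eigenvectors, add them all.
   - Draw a batch and set $\hat G_s=\big(\hat M(\Pi_q\otimes I),\,-\eta^2\hat M(\Pi_q)\big)$.
   - Let $Z_{s+1}\in\mathcal C(V_q)$ be within distance $1/(2S)$ of the projection of $Z_s+\hat G_s/\sqrt S$ onto $\mathcal C(V_q)$.
3. On a new task, draw $s$ uniformly from $\{1,\dots,S\}$ and run Algorithm 1 with $A^{(s)}$.

---

The subspaces only grow, so the inclusions $V_j\subseteq V_{j-1}\otimes\mathbb R^d$ are preserved. Their dimensions never exceed $Sr=D$. Let $G_s=(M(\Pi_q\otimes I),-\eta^2M(\Pi_q))$ be the mean of $\hat G_s$ over its batch.

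We have made no low-rank assumption, and most of the norm of $h^{\otimes q}$ may lie outside $V_q$. Nevertheless, the part that is lost has little effect on any fixed base kernel.

**Proposition 2.** *For every base kernel $K$ and every round $s$,*

$$\mathbb E\,\big|\,\mathbb E_s[F_K(h)]-\langle Z_K,G_s\rangle\big|\le\sigma/2.$$

The proof is in Appendix B.

### 4.3 Bound on the moments of $h$

**Proposition 3.** *Let $h$ be the normalized gradient of the new task in Algorithm 2. Then $\mathbb E[F_K(h)]\le\sigma$ for every base kernel $K$.*

*Proof.* Consider the projection step of round $s$. The map

$$(X,H)\mapsto\big((\Pi_q\otimes I)X(\Pi_q\otimes I),\ \Pi_qH\Pi_q\big)$$

is an orthogonal projection on the space of pairs. It preserves each constraint in (3), so it sends $\mathcal C(T)$ into $\mathcal C(V_q)$. It also fixes $Z_s+\hat G_s/\sqrt S$, and hence does not increase distances to that point. The projection of that point onto $\mathcal C(T)$ therefore lies in $\mathcal C(V_q)$ and coincides with its projection onto $\mathcal C(V_q)$.

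We can thus apply the analysis of online gradient ascent (Zinkevich, 2003) with the comparator $Z_K\in\mathcal C(T)$. Since the diameter is at most 2, the inexact projection adds at most $2/S$ to the squared distance to $Z_K$. This gives

$$\|Z_{s+1}-Z_K\|_F^2\le\|Z_s-Z_K\|_F^2-\frac2{\sqrt S}\langle Z_K-Z_s,\hat G_s\rangle+\frac{\|\hat G_s\|_F^2+2}{S}.$$

We have $\|Z_1-Z_K\|_F^2\le2$, and $\mathbb E\|\hat G_s\|_F^2\le4$ by (6). Summing over $s$ and taking expectations yields

$$\frac1S\sum_{s=1}^S\mathbb E\,\langle Z_K-Z_s,G_s\rangle\le\frac4{\sqrt S}\le\frac\sigma4.$$

Since $Z_s\in\mathcal C(V_q)$, we have $\langle Z_s,G_s\rangle=\mathbb E_s[F_{Z_s}(h)]$. This is at most $\sigma/4$, by Proposition 1 and the bound $F_{Z_s}(h)\le1$. Proposition 2 now gives

$$\mathbb E[F_K(h)]=\frac1S\sum_{s=1}^S\mathbb E\,\mathbb E_s[F_K(h)]\le\frac\sigma2+\frac\sigma4+\frac\sigma4=\sigma.\qquad\square$$

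These bounds combine into the following guarantee.

**Theorem 2.** *Let $R\ge2$, $\epsilon\in(0,1]$ and $q\ge1$, and assume (1). Algorithm 2 uses*

$$m=O\big((R/\epsilon)^2\,q\log(R/\epsilon)\big)$$

*examples per task, $d^2(R/\epsilon)^{O(q)}$ training tasks, and expected time $\mathrm{poly}(d)\,(R/\epsilon)^{O(q)}$. For any distribution $\mathcal D$, any $p$ and any base kernels $K_1,\dots,K_p$,*

$$\Pr\Big[L_P(\hat w)>\min_{w\in\mathcal W}L_P(w)+\epsilon\Big]\le\frac{p}{R^{2q}}.$$

*The probability is over the training data, the new task $P$, its sample, and the random choices of the algorithm.*

*Proof.* By (4), $F_K(h)+\sigma$ is always non-negative. When $h^\top Kh>R^2\eta^2$, it is at least $R^{2q}(R^2-1)\sigma\ge3R^{2q}\sigma$. Its expectation is at most $2\sigma$ by Proposition 3. Markov's inequality and a union bound give

$$\Pr\Big[\max_kh^\top K_kh>R^2\eta^2\Big]\le\frac23\,pR^{-2q}.$$

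Outside this event, (2) shows that $-\bar g^\top w\le R\lambda$ for every $w\in\mathcal W$. If (5) also holds, the excess risk is at most $\epsilon$. Inequality (5) fails with probability at most $\sigma/4$, and $\sigma\le R^{-2q}$ because $\eta\le1/R$. The total failure probability is therefore at most $pR^{-2q}$.

The quantities $1/\sigma$, $S$, $r$ and $D$ are all $(R/\epsilon)^{O(q)}$ and do not depend on $d$. This gives the bounds on $m$ and on the number $S(q+1)N$ of training tasks. The running time is established in Appendix C. $\square$

## 5 Rates

The parameter $R$ trades examples for computation.

**Corollary 1.** *Let $\epsilon,\delta\in(0,1/2]$, and assume that (1) holds for all $w$. Excess risk at most $\epsilon$ is achieved with probability $1-\delta$ in each of the following regimes.*

*(a) For any $\kappa\in(0,1]$, with $m=O\big(\epsilon^{-2-\kappa}(\kappa^{-1}\log\frac p\delta+\log\frac1\epsilon)\big)$, and with time and number of tasks $\mathrm{poly}(d,1/\epsilon)\,(p/\delta)^{O(1/\kappa)}$.*

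*(b) With $m=O\big(\epsilon^{-2}\log\frac p\delta\,\log\frac1\epsilon\big)$, and with time and number of tasks $\mathrm{poly}(d)\,(p/\delta)^{O(\log(1/\epsilon))}$.*

*Proof.* Apply Theorem 2 with $q=\lceil\log(p/\delta)/(2\log R)\rceil$. For (a), take $R=2\epsilon^{-\kappa/2}$. Then $\log(R/\epsilon)\le(3/\kappa)\log R$, so that

$$q\log\frac R\epsilon\le\frac{3}{2\kappa}\log\frac p\delta+\log\frac{2}{\epsilon^{3/2}}.$$

For (b), take $R=2$. $\square$

To compete with $B\mathcal W$ for a radius $B\ge1$, apply the corollary to the loss $\ell(Bw,\zeta)/B$ with accuracy $\epsilon/B$. For example, $B=\sqrt{k}$ covers all $k$-sparse codes of Euclidean norm at most one. The sample size is then $(k/\epsilon^2)^{1+\kappa/2}$ times a logarithmic factor. The time is polynomial in both $k$ and $p$, although there are $\binom pk$ possible supports.

The squared loss $\frac12(w^\top x-y)^2$ is covered when $\mathbb E_P[y^4]\le1$ and $\mathbb E_P[(u^\top x)^4]\le1$ for all unit vectors $u$. By the Cauchy-Schwarz inequality, the loss divided by $2R$ then satisfies (1). Theorem 2 with accuracy $\epsilon/(2R)$ and $R=2\epsilon^{-\kappa/4}$ gives the bounds of part (a) again.

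A standard argument shows that knowing the base kernels cannot improve much on these sample sizes.

**Theorem 3.** *Let $\epsilon\le1/4$ and $p>4$. There are base kernels and a distribution $\mathcal D$, satisfying (1) for the absolute loss, with the following property. Any learner that achieves excess risk at most $\epsilon$ with probability $1/2$ needs $m\ge\log(p/4)/(32\epsilon^2)$ examples of the new task, even if it knows $\mathcal D$ and the base kernels.*

*Proof.* Let $d=p$ and $K_k=e_ke_k^\top$. In task $P_k$, the input $x$ is uniform on $\{-1,1\}^p$ and the label $y\in\{-1,1\}$ satisfies $\mathbb E[y\mid x]=4\epsilon x_k$. Let $k$ be uniform. Then $L_{P_k}(e_k)=1-4\epsilon$, while for every $w$,

$$L_{P_k}(w)\ge\mathbb E\,|\mathrm{clip}(w^\top x)-y|=1-4\epsilon\,\mathbb E[x_k\,\mathrm{clip}(w^\top x)].$$

Excess risk at most $\epsilon$ forces $\mathbb E[x_k\,\mathrm{clip}(w^\top x)]\ge3/4$. By Bessel's inequality this holds for at most one index, so a successful learner identifies $k$.

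The relative entropy of $P_k$ with respect to the uniform distribution is at most their $\chi^2$ divergence, which is $16\epsilon^2$. The training tasks are independent of $k$. Fano's inequality thus gives $\frac12\log p\le16m\epsilon^2+\log2$. $\square$

## 6 Conclusion

We showed that an efficient learner can compete with the best unknown set of base kernels, and in particular with the best unknown dictionary, using almost as few examples per task as a learner that is given them. The $L_2$ solution and its higher-order analogues make the problem linear in a tensor, and the inequalities (3) retain enough structure for a task to be learned from a small sample.

The polynomial in our running time has a large degree, and the algorithm is not practical as stated. We also do not know whether the factor $\epsilon^{-\kappa}$ can be removed in polynomial time. Corollary 1(b) replaces it with a logarithm in quasi-polynomial time.

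## A Proof of Proposition 1

We use two standard inequalities for symmetric matrices, both stated in Tropp (2012). The first is the Golden-Thompson inequality, $\mathrm{Tr}\exp(Y+\Xi)\le\mathrm{Tr}[\exp(Y)\exp(\Xi)]$. The second follows from Lieb's concavity theorem: for a fixed $Y$ and a bounded random $\Xi$,

$$\mathbb E\,\mathrm{Tr}\exp(Y+\Xi)\le\mathrm{Tr}\exp\big(Y+\log\mathbb E\exp(\Xi)\big).\tag{7}$$

*Deterministic bounds.* By Theorem 1(a), $\|u_t\|^2\le\sum_i\langle\rho_t,A_i^2\rangle\le1$, so $\|w_t\|\le R$. Assumption (1) then applies and gives $\|g_t\|\le1$. Since $\mathrm{clip}$ is odd, Theorem 1(b) gives $\mathrm{Tr}\,Y_n=0$. Hence $\lambda_{\max}(Y_n)\ge0$, $\lambda\ge3\eta$ and $\|h\|\le1$.

*One step.* Let $\mathbb E'$ denote the expectation over $\zeta_t$ given the task and the earlier examples. For any vector $a$, let $J$ be the matrix with columns $A_1a,\dots,A_da$. By (1) and Theorem 1(a),

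$$a^\top\mathbb E'[A(z_t)^2]\,a=\mathbb E'\|Jz_t\|^2\le\|J\|_F^2\le\|a\|^2.$$

Let $\Xi_t=\mathrm{clip}(\eta A(z_t))$. The inequality $\exp(\pm\mathrm{clip}(x))\le1\pm x+x^2$ holds for all real $x$. Applying it to eigenvalues gives

$$\mathbb E'\exp(\pm\Xi_t)\preceq I\pm\eta A(g_t)+\eta^2I.\tag{8}$$

Let $\nu\le2D/\eta^2$ be the order of the matrices $A_i$. The choice of $n$ ensures that $\nu\exp(-n\eta^2)\le\sigma/8$.

*Upper bound on $\lambda$.* By the Golden-Thompson inequality and (8),

$$\mathbb E'\,\mathrm{Tr}\exp(Y_t)\le(1+\eta u_t^\top g_t+\eta^2)\,\mathrm{Tr}\exp(Y_{t-1})\le\exp(\eta u_t^\top g_t+\eta^2)\,\mathrm{Tr}\exp(Y_{t-1}).$$

The vectors $u_t$ and $g_t$ are determined by the task and the earlier examples. It follows that $\exp(-\eta\sum_tu_t^\top g_t-n\eta^2)\,\mathrm{Tr}\exp(Y_n)$ has expectation at most $\nu$. By Markov's inequality, with probability at least $1-\sigma/8$ we have $\lambda_{\max}(Y_n)\le\eta\sum_tu_t^\top g_t+2n\eta^2$, that is,

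$$\frac1n\sum_tu_t^\top g_t\ge\lambda-5\eta.$$

On this event, convexity gives, for every $w$,

$$L_P(\hat w)-L_P(w)\le\frac1n\sum_tg_t^\top(w_t-w)\le-R(\lambda-5\eta)-\bar g^\top w.$$

This is (5), since $5R\eta=\epsilon$.

*Lower bound on $\lambda$.* By (8) and the inequality $\log x\le x-1$,

$$\log\mathbb E'\exp(-\Xi_t)\preceq-\eta A(g_t)+\eta^2I.$$

Let $W_t=\sum_{i\le t}(\eta A(g_i)-\eta^2I-\Xi_i)$. By (7) and the monotonicity of the trace exponential, $\mathbb E'\,\mathrm{Tr}\exp(W_t)\le\mathrm{Tr}\exp(W_{t-1})$. Thus $\mathbb E\,\mathrm{Tr}\exp(W_n)\le\nu$, and $W_n\preceq n\eta^2I$ with probability at least $1-\sigma/8$.

On this event, $n\eta A(\bar g)\preceq Y_n+2n\eta^2I$. By Theorem 1(b),

$$\|A(\bar g)\|=\lambda_{\max}(A(\bar g))\le\lambda-\eta.$$

Now apply Theorem 1(c) with $g=\bar g$ and $\psi=h^{\otimes q}$:

$$(\psi\otimes h)^\top X(\psi\otimes h)=\frac{\eta^2}{\lambda^2}(\psi\otimes\bar g)^\top X(\psi\otimes\bar g)\le\eta^2\,\psi^\top H\psi.$$

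This says that $F_Z(h)\le0$. A union bound over the two events completes the proof. $\square$

## B Proof of Proposition 2

All subspaces are taken at the end of round $s$. Note that $V_{j-1}$ already has this value when $V_j$ is enlarged. Write $C_j=M(\Pi_{j-1}\otimes I)$, let $\hat C_j$ be its estimate, and set

$$\Gamma_j=\Pi_{j-1}\otimes I-\Pi_j,\qquad\delta_j=\frac1r+2\|\hat C_j-C_j\|.$$

By (6), $\mathbb E\,\delta_j\le2/r$.

The operator $\Gamma_j$ is the orthogonal projection onto the complement of $V_j$ in $V_{j-1}\otimes\mathbb R^d$. If it is non-zero, its range is orthogonal to the $r$ leading eigenvectors of $\hat C_j$. The $(r+1)$st eigenvalue of $C_j$ is at most $1/r$, since $\mathrm{Tr}\,C_j\le1$. By Weyl's inequality, that of $\hat C_j$ is at most $1/r+\|\hat C_j-C_j\|$. In all cases, therefore,

$$\Gamma_jC_j\Gamma_j\preceq\delta_jI.$$

For a tensor $a$ of order $j$, define the seminorm $\|a\|_K=(a^\top K^{\otimes j}a)^{1/2}$. It is multiplicative under tensor products and satisfies $\|a\|_K\le\|a\|$. Since $K^{\otimes j}$ has trace one,

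$$\mathbb E_s\|\Gamma_jh^{\otimes j}\|_K^2=\langle K^{\otimes j},\Gamma_jC_j\Gamma_j\rangle\le\delta_j.$$

The part of $h^{\otimes q}$ outside $V_q$ is the telescoping sum

$$h^{\otimes q}-\Pi_qh^{\otimes q}=\sum_{j=1}^q(\Gamma_jh^{\otimes j})\otimes h^{\otimes(q-j)}.$$

As $\|h\|_K\le1$, this gives $\mathbb E_s\|h^{\otimes q}-\Pi_qh^{\otimes q}\|_K\le\sum_j\sqrt{\delta_j}$.

Finally, by the definitions of $F_K$ and $G_s$,

$$\mathbb E_s[F_K(h)]-\langle Z_K,G_s\rangle=\mathbb E_s\Big[\big(\|h^{\otimes q}\|_K^2-\|\Pi_qh^{\otimes q}\|_K^2\big)\big(h^\top Kh-\eta^2\big)\Big].$$

In absolute value, the second factor is at most 1 and the first is at most $2\|h^{\otimes q}-\Pi_qh^{\otimes q}\|_K$. By Jensen's inequality, the quantity in the proposition is at most

$$2\sum_{j=1}^q\mathbb E\sqrt{\delta_j}\le2q\sqrt{2/r}\le\sigma/2.\qquad\square$$

## C Running Time

We count real arithmetic operations and subgradient evaluations, and treat symmetric eigendecomposition as a polynomial-time primitive.

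An orthonormal basis of $V_j$ is stored by its coordinates in $V_{j-1}\otimes\mathbb R^d$, which takes at most $D^2d$ numbers. When a subspace grows, its basis is extended by Gram-Schmidt orthogonalization, and the coordinates already stored are padded with zeros. The inclusion $V_j\subseteq V_{j-1}\otimes\mathbb R^d$ gives the recursion

$$\Pi_j(\xi_1\otimes\dots\otimes\xi_j)=\Pi_j\big(\Pi_{j-1}(\xi_1\otimes\dots\otimes\xi_{j-1})\otimes\xi_j\big).$$

Hence no tensor of size $d^q$ is ever formed. The estimates $\hat M$ and the components of $Z_s$ are matrices of order at most $Dd$, and Algorithm 1 handles matrices of order at most $2D/\eta^2$.

It remains to consider the projection step. Let $k=\dim V_q\ge1$. The set $\mathcal C(V_q)$ has a separation oracle given by eigenvalue computations. It has diameter at most 2 and contains the ball of radius $1/(8kd)$ centered at $(I/(4kd),\,I/(2k))$. The ellipsoid method (Grötschel et al., 1988) therefore finds a feasible point whose squared distance to $Z_s+\hat G_s/\sqrt S$ is within $1/(2S)^2$ of the minimum, in time polynomial in $D$, $d$ and $\log(2+\|\hat G_s\|_F)$. By the Pythagorean inequality for convex sets, this point is within $1/(2S)$ of the projection. Since $\mathbb E\|\hat G_s\|_F^2\le4$, the total expected time is $\mathrm{poly}(d)\,(R/\epsilon)^{O(q)}$. $\square$

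## References

Argyriou, A., Evgeniou, T., & Pontil, M. (2008). Convex multi-task feature learning. *Machine Learning*, *73*.

Bakshi, A., Bostanci, J., Kretschmer, W., Landau, Z., Li, J., Liu, A., O'Donnell, R., & Tang, E. (2025). Learning the closest product state. *STOC*.

Baxter, J. (2000). A model of inductive bias learning. *JAIR*, *12*.

Bhaskara, A., & Tai, W. M. (2019). Approximate guarantees for dictionary learning. *COLT*.

Bullins, B., Hazan, E., Kalai, A., & Livni, R. (2019). Generalize across tasks: Efficient algorithms for linear representation learning. *ALT*.

Cortes, C., Mohri, M., & Rostamizadeh, A. (2009). $L_2$ regularization for learning kernels. *UAI*.

Cortes, C., Mohri, M., & Rostamizadeh, A. (2010). Generalization bounds for learning kernels. *ICML*.

Denevi, G., Stamos, D., Ciliberto, C., & Pontil, M. (2019). Online-within-online meta-learning. *NeurIPS*.

Diakonikolas, I., & Kane, D. M. (2024). Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

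Diakonikolas, I., Kane, D. M., Karmalkar, S., Liu, S., & Pittas, T. (2025). Batch list-decodable linear regression via higher moments. arXiv:2503.09802.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Springer.

Hazan, E., & Ma, T. (2016). A non-generative framework and convex relaxations for unsupervised learning. *NIPS*.

Horodecki, M., & Horodecki, P. (1999). Reduction criterion of separability and limits for a class of distillation protocols. *Physical Review A*, *59*.

Kloft, M., Brefeld, U., Sonnenburg, S., & Zien, A. (2011). $\ell_p$-norm multiple kernel learning. *JMLR*, *12*.

Kong, W., Somani, R., Song, Z., Kakade, S., & Oh, S. (2020a). Meta-learning for mixed linear regression. *ICML*.

Kong, W., Somani, R., Kakade, S., & Oh, S. (2020b). Robust meta-learning for mixed linear regression with small batches. *NeurIPS*.

Lanckriet, G., Cristianini, N., Bartlett, P., El Ghaoui, L., & Jordan, M. (2004). Learning the kernel matrix with semidefinite programming. *JMLR*, *5*.

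*Learning mixtures of linear regressions in polynomial time*. Preprint, arXiv:2612.50967.

Liu, A., & Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.

Maurer, A., Pontil, M., & Romera-Paredes, B. (2013). Sparse coding for multitask and transfer learning. *ICML*.

Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Annals of Statistics*, *46*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, *12*.

Tsuda, K., Rätsch, G., & Warmuth, M. K. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, *6*.

Tuan, D. N., & Hiep, D. Q. (2026). Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
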